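# Interval Certificates over Unbounded Contexts: A Short Proof by Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model can read arbitrarily many copies of a perturbed context period before it reads a document. For deep nonnegative diagonal models, Xie & Alanwar (2026) construct two boxes of logits: one contains the infinite-context limit, and the other contains the logits for every number of copies. We give a short, self-contained proof of both theorems, for the same boxes and under the same hypotheses. It rests on one inequality: in a step of the interval scan, the amount by which one box overhangs another is at most multiplied by the decay. This yields the soundness and monotonicity of the scan, the existence of the limit, its membership in the first box, and the inclusion of the first box in the second. One invariant interval per channel then covers all finite contexts. The proof needs no fixed-point theorem and no Lipschitz estimate, and it never forms the interval bounds of a finite context.

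## 1 Introduction

State-space models (SSMs) such as Mamba (Gu & Dao, 2023) put no limit on the length of their context, so a robustness certificate for them should put none either. Interval bound propagation (IBP; Moore, 1966; Gowal et al., 2018) certifies one length at a time. Xie & Alanwar (2026), cited below as XA, remove this restriction for contexts that repeat a period, with each copy perturbed independently. Their main result has two parts. The logits converge as the number of copies grows, to a point of an explicit box $\mathcal B_\infty$ (XA, Theorem 3.6). A second explicit box $\mathcal B_\cup\supset\mathcal B_\infty$ contains the logits for every number of copies (XA, Theorem 3.7).

Their proof, the only one we know of, passes through the IBP boxes of the context with $K$ copies. These boxes are only asymptotically periodic, so their convergence takes a perturbed contraction argument in a weighted norm. A second argument shows that the true logits are Cauchy, by Lipschitz estimates on windows that are halved in each layer.

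Neither theorem mentions the IBP boxes of a finite context, and we do without them. We compare the true states directly with the periodic boxes of the two certificates.

**What is new.** The theorems and constructions are those of XA; the contribution is the proof (Table 1).

1. *One comparison inequality* (Lemma 1). It applies to points and to boxes, and it replaces all the convergence arguments of the original proof.
2. *The limit in one induction* (Theorem 3). The upper and lower limits of a state solve the same recursion, so comparison makes them equal and puts them in the periodic box.
3. *The hull as an invariant* (Lemma 4, Theorem 6). One interval contains the zero state and is preserved by every admissible period, so the number of copies never enters the argument.

**Table 1.** The two proofs. Numbers in the middle column refer to XA.

| step | original proof | this paper |
|---|---|---|
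| the scan is monotone | case analysis of endpoints (Lemma A.1) | Lemma 1(a) |
| the periodic boxes | Banach's theorem in a weighted norm (Lemma 3.5) | two linear equations |
| the limit exists | Lipschitz estimates on halving windows (Lemma A.24) | boundedness, Lemma 1(b) |
| it lies in $\mathcal B_\infty$ | continuity of IBP, asymptotically periodic contractions (Corollary A.2, Lemma A.23) | Lemma 1(b) |
| $\mathcal B_\infty\subset\mathcal B_\cup$ | limits of nested iterates (Corollary A.20) | Lemmas 1(b), 4(c) |
| finite contexts lie in $\mathcal B_\cup$ | the box after $k$ copies, convexity of the radius map (Lemma A.31) | Lemma 4(a), (b) |
| layout of the period | a count of positions | the same count (Lemma 7) |

## 2 Setting

**Models.** A *nonnegative diagonal layer* with kernel size $m+1$ maps inputs $v_t$ to outputs $v_t^+$ by

$$
\begin{gathered}
\xi_t=f(v_t),\qquad w_t=(\xi_{t-m},\dots,\xi_t),\qquad (a_t,u_t)=\Phi(w_t),\\
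h_t=a_th_{t-1}+u_t,\qquad v_t^+=g(v_t,w_t,h_t).
\end{gathered}\tag{1}
$$

The recursion for the state $h_t$ runs separately in finitely many scalar channels, and every decay $a_t$ that $\Phi$ returns lies in $[0,1)$. A model is a stack of $Q$ layers followed by a head, which maps the last output to the logits. The maps $f,\Phi,g$ and the head are continuous, and arithmetic is real.

In XA, $f$ is the normalisation and input projection, $\Phi$ computes the coefficients from the convolution window $w_t$, and $g$ is the gated readout with its residual connection. Their Mamba, S4D-type and minGRU-type layers all have the form (1).

**Box arithmetic.** Write $\langle c,r\rangle=[c-r,c+r]$, and regard a point as a box of radius $0$. Capital letters $V,\Xi,W,A,U,H$ denote boxes for the quantities in (1). The maps $f,\Phi,g$ and the head act on boxes by their natural interval extensions, which replace each elementary operation by its range. We need one property:

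> **(E)** If a point or a box lies in a box $B$, then its image lies in the image of $B$.

Ranges have this property, and composition preserves it. As in XA, decay boxes lie in $[0,1]$ and may touch $1$. For $A=\langle a^{\rm c},a^{\rm r}\rangle$, $U=\langle u^{\rm c},u^{\rm r}\rangle$ and $a^{\rm hi}=a^{\rm c}+a^{\rm r}$, the interval scan sends $\langle c,r\rangle$ to $\langle c',r'\rangle$ with

$$
c'=a^{\rm c}c+u^{\rm c},\qquad r'=a^{\rm hi}r+a^{\rm r}|c|+u^{\rm r}.\tag{CR}
$$

On points, (CR) is the true step $h\mapsto ah+u$.

**Contexts and runs.** Positions $0,\dots,n-1$ hold the document. The negative positions are divided into copies of a period of length $P$, each with *phases* $1,\dots,P$; position $-1$ has phase $P$. Each position has a bounded input box $E_t$, which for $t<0$ depends only on the phase. A sequence $e$ with $e_t\in E_t$ is an *admissible perturbation*, and it need not be periodic.

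*Run $K$* evaluates the model on $(e_t)_{-KP\le t<n}$. In every layer it starts from $h=0$ and uses the padding $\xi_t=0$ for $t<-KP$. Its logits are $F_K(e)$.

## 3 Theory

All proofs are in Appendix A.

### 3.1 One step, and the overhang

The *overhang* of $H=\langle c,r\rangle$ over $\tilde H=\langle\tilde c,\tilde r\rangle$ is

$$
\delta(H,\tilde H)=|c-\tilde c|+r-\tilde r .
$$

It is at most $0$ exactly when $H\subset\tilde H$.

**Lemma 1 (Comparison).** *Let $(H_t)$ and $(\tilde H_t)$ follow (CR) with coefficient boxes $A_t\subset\tilde A_t$ and $U_t\subset\tilde U_t$. Then*

$$
\delta(H_t,\tilde H_t)\le a_t^{\rm hi}\,\delta(H_{t-1},\tilde H_{t-1}).\tag{2}
$$

*In particular:*

*(a) If $H_{t-1}\subset\tilde H_{t-1}$, then $H_t\subset\tilde H_t$.*

*(b) Suppose that both sequences are bounded and extend back to $t=-\infty$, and that $\prod_{s<i\le t}a_i^{\rm hi}\to0$ as $s\to-\infty$, for every $t$. Then $H_t\subset\tilde H_t$ for every $t$.*

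Part (a) is the monotonicity of the scan and, when the smaller boxes are points, its soundness. Part (b) gives an inclusion without assuming one at any starting time.

### 3.2 The infinite context

Take one channel with coefficient boxes $(A_j,U_j)$ at the phases $j=1,\dots,P$. Let $\Psi_j$ be the composition of the first $j$ steps (CR), with $\Psi_0$ the identity. In (CR) the centre does not depend on $r$, and the radius is affine and nondecreasing in $r$. The same therefore holds for each $\Psi_j$, and

$$
\Psi_P\langle c,r\rangle=\big\langle\pi_{\rm c}c+c_{\rm free},\ \pi_{\rm h}r+\beta(c)\big\rangle,
\qquad \pi_{\rm c}=\prod_ja_j^{\rm c}\ \le\ \pi_{\rm h}=\prod_ja_j^{\rm hi},
$$

for a constant $c_{\rm free}$ and a function $\beta\ge0$. Suppose $\pi_{\rm h}<1$, which is the condition $\mathrm{den}_{\rm h}>0$ of XA. Solving first for the centre and then for the radius gives the fixed point

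$$
c^*=\frac{c_{\rm free}}{1-\pi_{\rm c}},\qquad r^*=\frac{\beta(c^*)}{1-\pi_{\rm h}}.
$$

Repeated in every copy, the boxes $H_j^*=\Psi_j\langle c^*,r^*\rangle$ form a periodic solution of (CR) on $t<0$.

**Definition 2 (Periodic cascade; XA, Definition A.21).** Start from $V_t=E_t$ and evaluate (1) on boxes at all positions $t<n$, layer by layer and without padding. In each channel, the state box $H_t$ is $H_j^*$ at a context position of phase $j$, and it continues by (CR) through the document. The head returns $\mathcal B_\infty$.

Thus every state channel of the cascade is a bounded solution of (CR) on $t<n$.

**Theorem 3 (XA, Theorem 3.6).** *Suppose $\pi_{\rm h}<1$ in every channel of every layer of the cascade. For every admissible perturbation $e$:*

*(i) $F_\infty(e)=\lim_{K\to\infty}F_K(e)$ exists;*

*(ii) $F_\infty(e)\in\mathcal B_\infty$, and in every layer the state at each position $t$ converges to a point of $H_t$.*

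### 3.3 Every number of copies

Finite runs start at $0$, which may lie outside $\langle c^*,r^*\rangle$. To cover them, put

$$
\bar r=\frac{\max\{\beta(0),\beta(c^*)\}}{1-\pi_{\rm h}}\ \ge\ r^*.
$$

For $j=0,\dots,P$, consider the two boxes $\Psi_j\langle0,\bar r\rangle$ and $\Psi_j\langle c^*,\bar r\rangle$. Let $\hat H_j$ be the segment between their centres, widened on both sides by the larger of their radii. For $j\ge1$ these are the hull phase boxes of XA. The additional box $\hat H_0$ is the convex hull of $\langle0,\bar r\rangle$ and $\langle c^*,\bar r\rangle$, and it serves as our invariant.

**Lemma 4 (One period).** *If $\pi_{\rm h}<1$, then:*

*(a) $0\in\hat H_0$ and $\hat H_P\subset\hat H_0$;*

*(b) if $h_0\in\hat H_0$ and $h_j=a_jh_{j-1}+u_j$ with $a_j\in A_j$ and $u_j\in U_j$, then $h_j\in\hat H_j$ for $j=1,\dots,P$;*

*(c) $H_j^*\subset\hat H_j$ for $j=1,\dots,P$.*

The windows must also allow for padding. Call an entry of the window at $t$ a *boundary entry* if it precedes the start of the copy, or of the document, that contains $t$.

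**Definition 5 (Hull construction; after XA, Definition A.30).** Proceed as in Definition 2, marking all boxes with a hat, with three changes.

1. A boundary entry at position $s$ gets the box $\mathrm{hull}(T,0)$, for a *tail box* $T\supset\hat\Xi_s$. All copies use the same tail boxes.
2. The state box at phase $j$ is $\hat H_j$, computed from the resulting coefficient boxes $(\hat A_j,\hat U_j)$.
3. The scan of the document starts from $\mathrm{hull}(\hat H_P,0)$.

The head returns $\mathcal B_\cup$.

XA take $T=\hat\Xi_s$ in the document. For the period they compute the tail boxes from auxiliary positions, which requires $P\ge mQ$. Lemma 7 checks that their construction is an instance of Definition 5.

**Theorem 6 (XA, Theorem 3.7).** *Suppose $\pi_{\rm h}<1$ in every channel of every layer of the cascade and of the hull construction. Then:*

*(i) $F_K(e)\in\mathcal B_\cup$ for every $K\ge0$ and every admissible perturbation $e$;*

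*(ii) $\mathcal B_\infty\subset\mathcal B_\cup$.*

The choice $T=\hat\Xi_s$ is available for every $P\ge1$. With $P=1$ and a context box that contains the embeddings of a token set, a single hull therefore covers every context over that set. Corollary A.45 of XA uses one hull per residue modulo $P$ for this purpose; we do not compare the widths of the two certificates.

## 4 Related work

**Certificates for state-space models.** The closest work is XA. We keep their induction over layers and their count of auxiliary positions. The compactness bound in our proof of Theorem 3 is the argument of their Lemma A.12, which they use for other results. They also note the uniqueness of trajectories with controlled growth in the past (Remark A.27), and they give a second Lipschitz argument for fading memory (Lemma A.38). Thapliyal (2026) bounds the steady-state box of a time-invariant SSM. Humphries & Midgley (2026) bound the gap between two runs of a selective channel at every length, by iterating a one-step inequality.

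**Echo states and comparison principles.** A driven system with compact state space forgets its initial state if it has only one solution over the infinite past. This is the principle behind the echo state property (Jaeger, 2001; Manjunath & Jaeger, 2013; Ortega & Rossmannek, 2025), and we follow it for Theorem 3(i). Passing to upper and lower limits and closing with a comparison principle is the pattern of Barles & Souganidis (1991) for monotone schemes.

**What is classical.** The centred product in (CR), its inclusion monotonicity and the test $\delta\le0$ are standard (Gargantini & Henrici, 1971; Neumaier, 1990; Rump, 1999). Inequality (2) keeps track of the slack in that monotonicity, and it is a one-sided relative of the distance estimates for interval iterations (Alefeld & Herzberger, 1983). Checking the invariance of a convex set under affine maps at its extremes is also standard (Blanchini, 1999). We claim only that these ideas combine into a short proof. No result from these sources is assumed.

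## 5 Limitations and conclusion

**Limitations.** Our proof gives no rate for $F_K\to F_\infty$. The theorems assert none, but the original proof yields a geometric rate along the way. The certificates are unchanged, so they are no tighter than before, and we do not treat floating-point error.

**Conclusion.** Both certificates follow from two facts about a single channel. Bounded solutions of a contracting interval scan are nested whenever their coefficient boxes are, and every admissible period maps the interval $\hat H_0$ into itself. Depth adds only an induction.

## Map of the appendix

| main text | claim | appendix |
|---|---|---|
| Lemma 1 | comparison of two scans | A.1 |
| Theorem 3 | the limit and its box | A.2 |
| Lemma 4, Theorem 6 | the hull, including the layout of XA | A.3 |
| Section 2 | the role of the assumptions | A.4 |

## A Proofs

### A.1 One step

*Proof of Lemma 1.* Drop the time index. We have

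$$
c'-\tilde c'=a^{\rm c}(c-\tilde c)+(a^{\rm c}-\tilde a^{\rm c})\,\tilde c+(u^{\rm c}-\tilde u^{\rm c}).
$$

Apply the triangle inequality to this, and use $|c|\le|c-\tilde c|+|\tilde c|$ in the formula for $r'$. Adding the two bounds gives

$$
\begin{aligned}
|c'-\tilde c'|+r'
&\le a^{\rm hi}\big(|c-\tilde c|+r\big)+\big(|a^{\rm c}-\tilde a^{\rm c}|+a^{\rm r}\big)|\tilde c|+\big(|u^{\rm c}-\tilde u^{\rm c}|+u^{\rm r}\big)\\
&\le a^{\rm hi}\big(\delta(H,\tilde H)+\tilde r\big)+\tilde a^{\rm r}|\tilde c|+\tilde u^{\rm r}\\
&\le a^{\rm hi}\,\delta(H,\tilde H)+\tilde r'.
\end{aligned}
$$

The second line uses $A\subset\tilde A$ and $U\subset\tilde U$, and the third uses $a^{\rm hi}\le\tilde a^{\rm hi}$. This proves (2), and (a) follows.

For (b), iterate (2) to get $\delta(H_t,\tilde H_t)\le\big(\prod_{s<i\le t}a_i^{\rm hi}\big)\,\delta(H_s,\tilde H_s)$. The last factor is bounded, so the right side tends to $0$ as $s\to-\infty$. ∎

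### A.2 The infinite context

*Proof of Theorem 3.* Fix $e$, and mark the values of run $K$ by a superscript $K$. We prove by induction over the layers:

> **(I)** The inputs $v_t^K$ are bounded uniformly in $K$ and $t$, and for each $t$ they converge to a point of $V_t$.

In the first layer $v_t^K=e_t$, and there are finitely many distinct input boxes. Assume (I) for a layer and fix a channel.

*Boundedness.* The windows, padding included, lie in one compact set. Since $\Phi$ is continuous, $a_t^K\le\bar a<1$ and $|u_t^K|\le M$ for some constants $\bar a$ and $M$. Hence $|h_t^K|\le M/(1-\bar a)$.

*Convergence.* For fixed $t$ and large $K$ the window contains no padding. By continuity and (E), $w_t^K$, $a_t^K$ and $u_t^K$ converge to points $w_t\in W_t$, $a_t\in A_t$ and $u_t\in U_t$, with $0\le a_t\le\bar a$. The states are bounded, so

$$
h_t^K=a_th_{t-1}^K+u_t+o(1)\qquad(K\to\infty).
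$$

As $a_t\ge0$, both $\limsup_Kh_t^K$ and $\liminf_Kh_t^K$ are bounded solutions of $h_t=a_th_{t-1}+u_t$ on $t<n$. Lemma 1(b), applied to these two sequences of points, shows that they are equal. Applied to their common value and the cascade, it shows that $\lim_Kh_t^K\in H_t$.

*Outputs.* Continuity of $g$ and (E) give (I) for the outputs of the layer. After the last layer, continuity of the head and (E) show that $F_K(e)$ converges to a point of $\mathcal B_\infty$. ∎

### A.3 Every number of copies

*Proof of Lemma 4.* (a) We have $0\in\langle0,\bar r\rangle\subset\hat H_0$. The two centres that define $\hat H_P$ are $(1-\pi_{\rm c})c^*$ and $c^*$, and both lie between $0$ and $c^*$. The two radii are $\pi_{\rm h}\bar r+\beta(0)$ and $\pi_{\rm h}\bar r+\beta(c^*)$, and both are at most $\bar r$.

(b) Once the numbers $a_i,u_i$ are fixed, the map $h_0\mapsto h_j$ is affine. By Lemma 1(a) it sends each of $\langle0,\bar r\rangle$ and $\langle c^*,\bar r\rangle$ into its image under $\Psi_j$, hence into the interval $\hat H_j$. So it sends their convex hull $\hat H_0$ into $\hat H_j$.

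(c) The box $H_j^*$ has the same centre as $\Psi_j\langle c^*,\bar r\rangle$, and its radius is no larger because $r^*\le\bar r$. ∎

*Proof of Theorem 6.* We prove by induction over the layers:

> **(II)** The box $\hat V_t$ contains the cascade's box $V_t$ and the input at $t$ of every run that includes position $t$.

In the first layer $\hat V_t=V_t=E_t$. Assume (II) for a layer.

*Coefficients.* By (E), $\hat\Xi_s$ contains $\Xi_s$ and the value $\xi_s$ of every run that includes $s$. A run begins at the start of a copy or of the document, so its padding occurs only in boundary entries, whose boxes contain $0$. Hence $\hat W_t$ contains the windows of the cascade and of every run. By (E), $(\hat A_t,\hat U_t)$ contain their coefficients. Fix a channel and apply Lemma 4 to $(\hat A_j,\hat U_j)$.

*Runs on the context.* A run starts at $0\in\hat H_0$. By Lemma 4(a) and (b), a run that enters a copy in $\hat H_0$ lies in $\hat H_j$ at phase $j$, and it leaves the copy in $\hat H_P\subset\hat H_0$. So it lies in $\hat H_j$ at phase $j$ of every copy.

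*The cascade on the context.* The cascade's state boxes are periodic, with $\pi_{\rm h}<1$. By Lemma 1(b) they lie in the periodic solution of (CR) for $(\hat A_j,\hat U_j)$. By Lemma 4(c) that solution lies in the boxes $\hat H_j$.

*The document.* The cascade and all runs, including $K=0$, thus enter the document inside $\mathrm{hull}(\hat H_P,0)$. Lemma 1(a) keeps them inside the state boxes of the hull construction.

Now (E) gives (II) for the outputs of the layer. After the last layer, (E) for the head gives (i) and (ii). ∎

It remains to match Definition 5 with the layout of XA. They put $P_0$ auxiliary positions in front of the period, where $mQ\le P_0\le P$. Auxiliary position $i\in\{1,\dots,P_0\}$ stands for phase $j=P-P_0+i$. It receives the input box of that phase in the first layer, and the state box $\hat H_j$ in every layer. Its output is computed from its own window, with zero padding on the left. The tail boxes of the period are the images under $f$ of the input boxes at the last $m$ auxiliary positions.

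**Lemma 7 (Layout).** *Each of these tail boxes contains the box $\hat\Xi$ of its phase. Hence Theorem 6 applies to the construction of XA.*

*Proof.* We claim that in layer $\ell$ the input box at an auxiliary position $i>(\ell-1)m$ contains $\hat V_j$. For $\ell=1$ the two boxes are equal.

Assume the claim for $\ell$, and let $i>\ell m$. The claim covers all the positions $i-m,\dots,i$. The window $\hat W_j$ has no boundary entry, because $j\ge i>m$. So by (E) the auxiliary window contains $\hat W_j$, whether or not some of its own entries have been hulled with $0$. The state boxes agree, so (E) gives the claim for $\ell+1$.

The last $m$ auxiliary positions satisfy $i>P_0-m\ge(Q-1)m$, so the claim covers them in every layer. Apply (E) to $f$. ∎

### A.4 Assumptions and scope

The proofs above do not depend on the following remarks.

**Remark 8 (Continuity).** Like the proofs of XA (see their Remark B.1), we take softplus to be $\log(1+e^s)$, without the small jump of its library implementation. Theorem 6 uses (E) but not continuity, so it also holds for the library function with any sound, monotone enclosure.

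Theorem 3 needs some continuity. With $P=1$, $a_t=\frac12$ and $u_t=(-1)^t$, the state $h_0^K=\sum_{i=0}^K(-\frac12)^i$ approaches $\frac23$ from alternate sides. A head whose one-sided limits differ at $\frac23$ then gives logits with no limit.

**Remark 9 (Decays equal to 1).** The definition of a layer, here and in XA, excludes true decays equal to $1$. Their proof of Theorem 3 would tolerate them, and ours can be adapted to do so.

Strengthen (I) in two ways: the bound is uniform over perturbations, and convergence holds along every sequence of runs with $K\to\infty$ whose perturbations converge at each position. The limit decays lie in $A_t$, so $\pi_{\rm h}<1$ supplies the product condition of Lemma 1(b). Only the bound on the states needs a new argument.

Fix $\theta\in(\pi_{\rm h},1)$. For all $K$ beyond some $K_0$ and all perturbations, the decays of the last copy have product at most $\theta$. Otherwise a diagonal subsequence of the offending runs would give limit decays in the boxes $A_t$ with product at least $\theta$. By causality and periodicity, the $k$th copy of any run is the last copy of some run with $k$ copies. So the magnitude $y_k$ of the state after copy $k$ satisfies $y_k\le y_{k-1}+PM$ for all $k$, and $y_k\le\theta y_{k-1}+PM$ for $k>K_0$. Thus $y_k$ is uniformly bounded. Within a copy or the document the magnitude grows by at most $M$ per step, which bounds all the states.
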